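# Sharp Adaptive Hypothesis Transfer Learning: The Exact Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study transfer learning for nonparametric regression when the source function and the offset between target and source lie in Sobolev balls of possibly different orders. Existing results determine the minimax risk only up to constant or logarithmic factors. We determine it up to a factor $1+o(1)$, for every ratio of the sample sizes and every compactly supported covariate law that is not purely singular. For a large source sample, the risk is the sum of two Pinsker risks and is attained by a two-phase estimator. For comparable samples the two errors interact, and the risk is given by a variational formula. One procedure attains the exact risk without knowing the smoothness levels, radii, noise variances or covariate law. Adaptation adds $O((\log\log n_T)^2/n_T)$ to the risk, where $n_T$ is the target sample size, and this term cannot be reduced to $o(1/n_T)$.

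## 1 Introduction

Nonparametric regression requires large samples, and labels from the domain of interest are often few. Hypothesis transfer learning compensates by starting from a model fitted on a related source domain. In its offset form, the target sample is used to learn the difference $f_\delta=f_T-f_S$ between the two regression functions.

Lin and Reimherr (2024) studied this problem for $\|f_S\|_{H^{m_0}}\le R$, $\|f_\delta\|_{H^m}\le h$, $m\ge m_0$ and $n_S\gg n_T$. Their main theorem bounds the error of their smoothness adaptive algorithm, SATL, with high probability by

$$
C\Big\{\Big(\frac{n_S}{\log n_S}\Big)^{-\frac{2m_0}{2m_0+d}}+\frac{h^2}{\|f_S\|_{H^{m_0}}^2}\Big(\frac{n_T}{\log n_T}\Big)^{-\frac{2m}{2m+d}}\Big\},
$$

and gives a lower bound of the same form without the logarithms. Bounds of this kind cannot say whether the source error and the offset error add, overlap or reinforce each other. Nor can they say whether learning in two phases loses efficiency. We therefore ask:

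> *What is the exact minimax risk of offset transfer learning, and can it be attained adaptively?*

**Main contributions.** Theorem 1 shows that the minimax risk is $(1+o(1))\Phi$, with $\Phi$ given by formula (4), whenever $\Phi\gg1/n_T$. The source sample size is arbitrary, $h$ may tend to zero, and $m$ and $m_0$ need not be ordered. The covariate density may vanish or be unbounded, and its support need not be regular.

The theorem also gives a fully data-driven estimator with risk at most $(1+o(1))\Phi+O((\log\log n_T)^2/n_T)$. For each fixed $h$ it is therefore minimax including the constant. When $n_S/n_T\to\infty$, it needs only fitted source models, and not the source data.

Proposition 2 gives conditions under which $\Phi$ splits into a source term and an offset term. Proposition 3 shows that the additive cost of adaptation is optimal up to the iterated logarithms.

### 1.1 Related Literature

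**Transfer learning.** Wang et al. (2016) and Du et al. (2017) gave upper bounds for smooth offsets. Cai and Pu (2024) obtained adaptive rates up to logarithms for nearly polynomial offsets. Wang et al. (2023) treated offsets that are small in a reproducing kernel Hilbert space (RKHS), and Ren et al. (2026) treated neural networks. The closest works are Lin and Reimherr (2024) and its sequel (2025), which covers general spectral algorithms and, in its revised form, tracks the two radii. All of these determine the risk at best up to a multiplicative constant. Our contribution is the exact value and its adaptive attainment, and we claim no novelty for the order of magnitude. In parametric transfer problems, Lei et al. (2021) used minimax linear estimators, and Chakraborty and Maity (2026) studied the cost of adaptation.

**Exact constants.** For one sample and one ellipsoid, the exact risk is due to Pinsker (1980). See Efromovich and Pinsker (1984) for adaptation, Nussbaum (1985) for regression, and Lu et al. (2024) for kernel regression in large dimension. Our problem has two samples and two ellipsoids, which in general share no principal axes. We use Pinsker's filter and prior, and the duality between linear estimators and Gaussian priors as in Juditsky and Nemirovski (2018) and Pathak et al. (2024). Lemma 3 follows the methods of Birman and Solomyak (1967, 1980).

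## 2 Preliminaries

**Problem Formulation.** We observe two independent i.i.d. samples

$$y_{p,i}=f_p(x_{p,i})+\varepsilon_{p,i},\qquad i\le n_p,\quad p\in\{S,T\}.$$

The covariates have a common law $\mu$ on a compact set $\mathcal X\subset\mathbb R^d$, with Lebesgue decomposition $\mu=\rho\,dx+\mu_\perp$. The loss is $\|\hat f-f_T\|_\mu^2$, where $\|\cdot\|_\mu$ is the norm of $L_2(\mu)$.

An exact constant requires a definite norm. With $\mathcal F$ the unitary Fourier transform and $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$, we use

$$\|f\|_{H^s}^2=\int_{\mathbb R^d}\langle\omega\rangle^{2s}|\mathcal Ff(\omega)|^2d\omega .$$

A function on $\mathcal X$ is identified with its extension of least norm. For $s>d/2$, $H^s$ is the RKHS of the Matérn kernel $K_s(x-x')$, where $K_s(x)=(2\pi)^{-d}\int e^{i\omega\cdot x}\langle\omega\rangle^{-2s}d\omega$.

**Non-Transfer Scenario.** Let $\phi(t)=(1-t^{-1/2})_+$ be Pinsker's filter. Put $\psi_s(x,\omega)=\rho(x)|\omega|^{-2s}$ and $d\Omega=(2\pi)^{-d}dx\,d\omega$. Polar coordinates give

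$$\Omega\{\psi_s>\lambda\}=\kappa_s\lambda^{-\frac d{2s}},\qquad \int\phi(\psi_s/\lambda)^2d\Omega=c_s\lambda^{-\frac d{2s}},\tag{1}$$

where $\kappa_s=(2\pi)^{-d}|B_d|\int\rho^{d/(2s)}dx$, $B_d$ is the unit ball, and $c_s=2s^2\kappa_s/((s+d)(2s+d))$. Pinsker's risk for radius $r$ and noise level $v$ is

$$P_s(r,v)=\inf_{\lambda>0}\{\lambda r^2+vc_s\lambda^{-\frac d{2s}}\}=\Big(\frac{(2s+d)r^2}{d}\Big)^{\frac d{2s+d}}\Big(\frac{s\kappa_sv}{s+d}\Big)^{\frac{2s}{2s+d}}.\tag{2}$$

**Transfer Learning Framework.** Let $\sigma_p^2$ bound the noise variance, and put $v_p=\sigma_p^2/n_p$ and $v_*=(1/v_S+1/v_T)^{-1}$. Suppose one coefficient of $f_T$ is estimated with weight $a$ on the source and weight $b$ on the target. The variance is $v_Sa^2+v_Tb^2$. The coefficients of $f_S$ and $f_\delta$ enter the bias with factors $1-a-b$ and $1-b$. This motivates the definitions

$$V(t_0,t_1)=\min_{a,b\in\mathbb R}\{v_Sa^2+v_Tb^2:\ t_0(1-a-b)^2+t_1(1-b)^2\le1\},\tag{3}$$

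$$\Phi=\inf_{\alpha,\beta>0}\Big\{\alpha R^2+\beta h^2+\int V\Big(\frac{\psi_{m_0}}{\alpha},\frac{\psi_m}{\beta}\Big)d\Omega\Big\}.\tag{4}$$

The function $V$ is nondecreasing in each argument, is at most $v_T$, and vanishes when $t_0+t_1\le1$.

**Model Assumptions.**

**Assumption 1 (Smoothness).** For some $m_0,m>d/2$, $\|f_S\|_{H^{m_0}}\le R$ and $\|f_\delta\|_{H^m}\le h$.

**Assumption 2 (Noise).** $\mathbb E[\varepsilon_p\mid x]=0$ and $\mathbb E[|\varepsilon_p|^k\mid x]\le\frac12k!\,\sigma_p^2L^{k-2}$ for integers $k\ge2$, where $0<\sigma_p\le L$. This includes $N(0,\sigma_p^2)$ noise.

**Assumption 3 (Design).** $\int\rho\,dx>0$.

Throughout, $\mu,m_0,m,R,\sigma_S,\sigma_T,L$ and $\bar h$ are fixed, and $n:=n_T\to\infty$. The quantities $n_S\ge1$ and $h\in(0,\bar h]$ may depend on $n$ in any way.

## 3 Target-Only Learning with Pinsker Filters

Given points $x_1,\dots,x_N$ with empirical measure $\hat\mu$, define the operator $\hat\Sigma$ on $H^s$ by $\langle f,\hat\Sigma g\rangle_{H^s}=\langle f,g\rangle_{\hat\mu}$. Its nonzero eigenvalues $\hat\tau_j$ are those of the matrix $(K_s(x_i-x_j)/N)$. Define the smoother

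$$\mathsf S_{s,\lambda}y=\hat\Sigma^{-1}\phi(\hat\Sigma/\lambda)\,\frac1N\sum_iy_iK_s(\cdot-x_i).$$

Define $\mathsf P_{s,\lambda}$ in the same way, with $\phi(t)$ replaced by $\mathbf 1\{t>1\}$. It is the least squares fit on the eigenfunctions with $\hat\tau_j>\lambda$. Both maps act on a function through its values at the design points. We need the following standard bound.

**Proposition 1.** *Let $g\in H^s$, let the noise be independent and centered with variances at most $\sigma^2$, and put $w=\mathsf S_{s,\lambda}(g+\varepsilon)-g$. Given the design, both $\mathbb E\|w\|_{\hat\mu}^2$ and $\lambda\mathbb E\|w\|_{H^s}^2$ are at most*

$$\lambda\|g\|_{H^s}^2+\frac{\sigma^2}{N}\sum_j\phi(\hat\tau_j/\lambda)^2 .$$

**Remark 1.** Composing two such smoothers corresponds to $b=\phi(t_1)$ and $a=(1-b)\phi(t_0)$. At $t_1=1\le t_0$, the left side of the constraint in (3) then equals $2$, because the source bias and the offset bias reinforce each other. We therefore refit the source residuals on the leading eigenfunctions of the offset kernel, a form of Tukey's twicing.

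## 4 Sharp Adaptive Transfer Learning

Put $\ell=2+(\log\log n)^{1/4}$. With $k$ ranging over integers, let

$$\mathcal M=\{d/2+k/\log^2n:1\le k\le\log^3n\},\qquad\Lambda=\{e^{k/\log n}:|k|\le2\log^2n\}.$$

**Algorithm 1.** Reserve $\lceil n/\ell\rceil$ target observations for validation. Train on the other $n_1$ target observations and the source sample.

1. *Two-phase candidates.* For each $(s_0,s,\alpha,\beta,\gamma)\in\mathcal M^2\times\Lambda^3$, compute on the source sample
$$\tilde f=\mathsf S_{s_0,\alpha}y_S,\qquad\hat f_S=\tilde f+\mathsf P_{s,\gamma}(y_S-\tilde f).$$
Then compute the candidate $\hat f_S+\mathsf S_{s,\beta}(y_T-\hat f_S)$ on the target sample.

2. *Joint candidates.* For each $(s_0,s,R',h',\sigma_S',\sigma_T')\in\mathcal M^2\times\Lambda^4$, let $\Theta'$ be the set of $\theta=(f,g)$ with $\|f\|_{H^{s_0}}\le R'$ and $\|g\|_{H^s}\le h'$. Put
$$\hat J\theta=((f+g)(x_{T,i}))_{i\le n_1},\quad\hat G\theta=\big((f(x_{S,i}))_i/\sigma_S',\ \hat J\theta/\sigma_T'\big),\quad\tilde y=(y_S/\sigma_S',\,y_T/\sigma_T').$$
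Let the matrix $\hat W$ minimize $\|W\|_F^2+\sup_{\Theta'}|\hat J\theta-W\hat G\theta|^2$. Let $\hat\theta=(\hat f,\hat g)$ be the least-norm minimizer of $|\hat J\theta-\hat W\tilde y|$ over $\Theta'$. The candidate is $\hat f+\hat g$.

3. *Validation.* Clip all candidates to $[-\ell,\ell]$. Output the one, $\hat f_T$, with the smallest squared error on the validation sample.

By the representer theorem, both problems in Step 2 are finite-dimensional convex programs.

### 4.1 Theoretical Analysis

Let $\Theta(h)$ be the set of pairs of distributions with covariate law $\mu$ that satisfy Assumptions 1 and 2. The minimax risk is

$$\mathfrak R=\inf_{\hat f}\sup_{\Theta(h)}\mathbb E\|\hat f-f_T\|_\mu^2,$$

where $\hat f$ may use both samples, $\mu$ and all parameters of the class.

**Theorem 1 (Exact risk and sharp adaptation).** *Under Assumptions 1–3, the following hold.*

1. *(**Lower bound**) If $n_T\Phi\to\infty$, then $\mathfrak R\ge(1-o(1))\Phi$, already for Gaussian noise.*

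2. *(**Upper bound**) If $n_T\Phi\to\infty$, then $\mathfrak R\le(1+o(1))\Phi$. With or without this condition, Algorithm 1 satisfies*
$$\sup_{\Theta(h)}\mathbb E\|\hat f_T-f_T\|_\mu^2\le(1+o(1))\,\Phi+C\,\frac{(\log\log n_T)^2}{n_T},$$
*uniformly over $n_S\ge1$ and $0<h\le\bar h$. If $n_S/n_T\to\infty$, this remains true when Step 2 is omitted.*

Write $P_S=P_{m_0}(R,v_*)$ and $P_T=P_m(h,v_T)$.

**Proposition 2 (Closed form).** *We always have $\max(P_S,P_T)\le\Phi\le C(P_S+P_T)$. If $n_S/n_T\to\infty$ or $P_T/P_S\to0$, then $\Phi=(1+o(1))(P_S+P_T)$.*

Suppose $h$ is fixed and $m>m_0$. Then $P_T/P_S\to0$ whenever $n_S/n_T$ is bounded. So, for every sequence $n_S$, both $\mathfrak R$ and the maximal risk of Algorithm 1 are asymptotic to

$$\Big(\frac{(2m_0+d)R^2}{d}\Big)^{\frac d{2m_0+d}}\Big(\frac{m_0\kappa_{m_0}v_*}{m_0+d}\Big)^{\frac{2m_0}{2m_0+d}}+\Big(\frac{(2m+d)h^2}{d}\Big)^{\frac d{2m+d}}\Big(\frac{m\kappa_mv_T}{m+d}\Big)^{\frac{2m}{2m+d}}.$$

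This is of smaller order than the SATL bound. By Markov's inequality, the improvement also holds at every fixed confidence level. The offset radius enters as $h^{2d/(2m+d)}$. The factor $h^2$ in Lin and Reimherr (2024) arises from treating $\sigma_T^2/h^2$ as bounded.

**Remark 2.** The additive formula can fail for comparable samples. Take $d=1$, $m_0=m=2$, $h=R$ and $v_S=v_T$. Choosing $a=0$ and $\alpha=\beta$ gives $\Phi\le P_2(2R,v_T)=2^{2/5}P_T$. This is smaller than $P_S+P_T=(1+2^{-4/5})P_T$.

**Proposition 3 (Limit of adaptation).** *Let $n_S\ge n_T^2$. For no constant $C$ does a single estimator have maximal risk over $\Theta(h)$ at most $C\Phi+o(1/n_T)$, uniformly in $h\in(0,\bar h]$.*

## 5 Discussion

When the source sample is much larger than the target sample, learning in two phases loses nothing to first order, once the source fit is debiased at the frequencies of the offset. For comparable samples, formula (4) describes how the two samples share each frequency.

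The results have three limits. They do not identify the constant when $\Phi=O(1/n_T)$. The convergence holds for each fixed $\mu$ and is not claimed to be uniform in $\mu$. Finally, the two domains share their covariate law, so the exact risk under an additional covariate shift is not covered.

# Appendix

## A Notation

Every sequence has a subsequence in the *bounded regime*, $n_S=O(n)$, or in the *transfer regime*, $n_S/n\to\infty$. It suffices to treat these two regimes, and doing so gives the stated uniformity. Constants $C,c>0$ depend on the fixed quantities and, in arguments for the bounded regime, on $\sup n_S/n$. Constants $C_\zeta$ also depend on $\zeta$. We use Proposition 2 freely, since its proof in Appendix D.4 is independent of the other proofs.

We use two standard facts.

- *Sion's minimax theorem.* For a continuous convex–concave function on two convex sets, one of them compact, the infimum and supremum may be exchanged.
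- *Douglas factorization.* If $\|X\theta\|^2\le a^2\|Y\theta\|^2+b^2\|\theta\|^2$ for all $\theta$, then $X=MY+E$ with $\|M\|\le a$ and $\|E\|\le b$. Indeed, $(aY\theta,b\theta)\mapsto X\theta$ extends to a contraction.

Let $I_s:H^s\to L_2(\mu)$ be the restriction map. Then $T_s=I_sI_s^*$ is the integral operator of $K_s$, and $I_s$ and $T_s^{1/2}$ map their unit balls onto the same set.

## B Foundation of RKHS

### B.1 Empirical Norms and Nearby Orders

**Lemma 1.** *Let $\theta\mapsto F_\theta$ be a linear map from a separable Hilbert space to $C(\mathcal X)$ with $F_\theta(x)^2\le b\|\theta\|^2$. Put $\|\theta\|_+^2=\|F_\theta\|_\mu^2+\|\theta\|^2$. For $N$ i.i.d. points and $\eta\in(0,1]$, with probability at least $1-4N^2e^{-N\eta^2/(24b)}$,*

$$|\langle F_\theta,F_{\theta'}\rangle_{\hat\mu}-\langle F_\theta,F_{\theta'}\rangle_\mu|\le\eta\|\theta\|_+\|\theta'\|_+\qquad\text{for all }\theta,\theta'.$$

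*Proof.* Lemma 1 of Oliveira (2010), which holds in separable Hilbert spaces, concerns i.i.d. vectors with $\|Y\|^2\le b$ and $\|\mathbb EYY^*\|\le1$. It states that $\|N^{-1}\sum Y_iY_i^*-\mathbb EYY^*\|\ge\eta$ has probability at most $4N^2\exp(-N\eta^2/(16b+8b\eta))$. Write $F_\theta(x)=\langle\theta,k_x\rangle$ and apply it to $Y=(I+\mathbb Ek_xk_x^*)^{-1/2}k_x$. ∎

**Lemma 2.** *Fix $r>d/2$. If $0\le r-s\le1/\log^2n$, then $T_s\preceq(1+o(1))T_r+o(n^{-2})I$.*

*Proof.* We have $\langle g,T_sg\rangle_\mu=(2\pi)^{-d}\int\langle\omega\rangle^{-2s}|\int ge^{-i\omega\cdot x}d\mu|^2d\omega$. Where $\langle\omega\rangle\le\exp(\log^{3/2}n)$, we have $\langle\omega\rangle^{-2s}\le(1+o(1))\langle\omega\rangle^{-2r}$. The remaining frequencies contribute at most $C\|g\|_\mu^2\exp(-(2s-d)\log^{3/2}n)$. ∎

### B.2 A Common Approximate Eigenbasis

Fix a cube $Q_0$ with $\mathcal X$ in its interior. Embed $L_2(\mu)$ isometrically in $\mathcal G=L_2(Q_0)\oplus L_2(\mu_\perp)$ by $f\mapsto(\sqrt\rho f,f)$, and extend $T_s$ by zero.

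For $\zeta\in(0,1)$, choose a partition of $Q_0$ into cubes $Q$ of a common side $l$, and a step function $q=\sum q_Q\mathbf 1_Q\ge0$, such that $\|\sqrt q-\sqrt\rho\|_{L_2}\le\zeta^2$. Then $\|q-\rho\|_{L_1}\le3\zeta$.

Let $D_s$ multiply the real trigonometric basis function on $Q$ with frequency $\omega\in(2\pi/l)\mathbb Z^d$ by $q_Q\langle\omega\rangle^{-2s}$, and let it vanish on $L_2(\mu_\perp)$. The eigenbasis of $D_s$ does not depend on $s$. Counting lattice points gives, for all $r\ge0$,

$$\big|\#\{\omega:\langle\omega\rangle<r\}-(l/2\pi)^d|B_d|r^d\big|\le\zeta(l/2\pi)^d|B_d|r^d+C_\zeta.\tag{5}$$

**Lemma 3.** *Fix $s>d/2$. For every $t>0$ there is $F\succeq0$ such that*

$$\pm(T_s-D_s)\preceq\zeta tI+F,\qquad\operatorname{rank}F\le C(\zeta/t)^{\frac d{2s}}+C_\zeta .$$

*Proof.* For a compact operator with singular values $\varsigma_j$, put $[X]_a=\limsup_jj^a\varsigma_j(X)$. Ky Fan's inequalities give

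$$[X+Y]_a\le2^a([X]_a+[Y]_a),\qquad[XY]_{2a}\le4^a[X]_a[Y]_a.$$

It suffices to prove $[T_s-D_s]_{2s/d}\le C\zeta^2$. We can then take $F$ to be the spectral part of $|T_s-D_s|$ above $\zeta t$.

*Step 1.* Let $\nu$ be a finite measure on a fixed cube, with total mass $\|\nu\|$ and absolutely continuous part $\nu_{ac}$. We claim that the restriction map $I_\nu:H^s\to L_2(\nu)$ satisfies

$$[I_\nu]_{s/d}\le C\|\nu_{ac}\|^{1/2}.\tag{6}$$

On a cube $Q$ of side $r$, the $L_2(Q)$ projection $\pi_Q$ onto polynomials of degree less than $s$ satisfies

$$\sup_Q|f-\pi_Qf|^2\le Cr^{2s-d}|f|_{H^s(Q)}^2,$$

where $|\cdot|_{H^s(Q)}$ is the Sobolev–Slobodeckij seminorm. This is the Bramble–Hilbert lemma (Dupont and Scott, 1980), combined with Sobolev embedding and scaling. Over disjoint cubes, the squared seminorms sum to at most $C\|f\|_{H^s}^2$.

Starting from the fixed cube, subdivide each half-open cube dyadically as long as $\nu(Q)r^{2s-d}>\lambda$. At most $\min(Cr^{-d},\|\nu\|r^{2s-d}/\lambda)$ cubes of side $r$ are subdivided. The sum over dyadic $r$ is at most $C(\|\nu\|/\lambda)^{d/(2s)}$. Piecewise projection on the final cubes therefore has rank at most $C+C(\|\nu\|/\lambda)^{d/(2s)}$ and is within $C\sqrt\lambda$ of $I_\nu$. Hence $[I_\nu]_{s/d}\le C\|\nu\|^{1/2}$.

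If $\nu$ is carried by a compact null set, the bound $Cr^{-d}$ improves to $o(r^{-d})$, and so $[I_\nu]_{s/d}=0$. By inner regularity, any $\nu$ is the sum of such a measure and one whose mass is arbitrarily close to $\|\nu_{ac}\|$. This proves (6).

*Step 2.* Let $\tilde If=(\sqrt qf,0)$. Then $\|(I_s-\tilde I)f\|^2=\int f^2d\nu$ with $\nu=(\sqrt\rho-\sqrt q)^2dx+\mu_\perp$. Since

$$T_s-\tilde I\tilde I^*=(I_s-\tilde I)I_s^*+\tilde I(I_s-\tilde I)^*,$$

inequality (6) gives $[T_s-\tilde I\tilde I^*]_{2s/d}\le C\zeta^2$.

*Step 3.* The kernel of $\tilde I\tilde I^*$ is $\sqrt{q(x)q(y)}K_s(x-y)$. By Poisson summation, $D_s$ has kernel $q_Q\sum_{z\in l\mathbb Z^d}K_s(x-y-z)$ on $Q\times Q$. Away from the origin $K_s$ is smooth, and its derivatives decay exponentially. So, up to translations and scalar factors, $\tilde I\tilde I^*-D_s$ is a finite sum of operators of two kinds.

The first kind has a smooth kernel. Its singular values decay faster than any power.

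The second kind has kernel $K_s(x-y)$ on $Q\times Q'$ for adjacent cubes $Q\ne Q'$. Split $Q$ into a smaller concentric cube and a shell $Z$. The smaller cube gives a smooth kernel. By (6), the shell contributes at most $C_\zeta|Z|^{1/2}$ to $[\cdot]_{2s/d}$, and $|Z|$ can be arbitrarily small. Thus $[\tilde I\tilde I^*-D_s]_{2s/d}=0$. ∎

Apply Lemma 3 with $t=\lambda$, the min–max principle and (5). Letting $\lambda\to0$ and then $\zeta\to0$ recovers the classical Weyl law for the eigenvalues $\tau_j(T_s)$:

$$\#\{j:\tau_j(T_s)>\lambda\}\sim\kappa_s\lambda^{-\frac d{2s}},\qquad\operatorname{tr}\phi(T_s/\lambda)^2\sim c_s\lambda^{-\frac d{2s}}.\tag{7}$$

The second statement follows from the first by (1), dominated convergence and the identity $\sum_j\phi(\tau_j/\lambda)^2=\int_1^\infty\#\{j:\tau_j>t\lambda\}\,d\phi^2(t)$.

## C Target-Only Learning Results

**Proof of Proposition 1.** The bias is $-(I-\phi(\hat\Sigma/\lambda))g$. For every $\tau\ge0$, both $\tau(1-\phi(\tau/\lambda))^2$ and $\lambda(1-\phi(\tau/\lambda))^2$ are at most $\lambda$. This bounds the two squared biases. With $\phi_j=\phi(\hat\tau_j/\lambda)$, the two variances are at most $\sigma^2N^{-1}\sum\phi_j^2$ and $\sigma^2N^{-1}\sum\phi_j^2\lambda/\hat\tau_j$. Finally, $\phi_j=0$ unless $\hat\tau_j>\lambda$. ∎

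We also need a standard hold-out inequality.

**Lemma 4.** *Let $f_1,\dots,f_M$ and $f_T$ be fixed functions bounded by $\ell$, and put $r_j=\|f_j-f_T\|_\mu^2$. If $\hat\jmath$ minimizes the squared error on $N\ge n/\ell$ target observations, then*

$$(1-1/\ell)\,\mathbb Er_{\hat\jmath}\le\min_jr_j+C\ell^4(\log M)/n .$$

*Proof.* Let $Z_j=(f_j-f_T)^2(x)-2\varepsilon(f_j-f_T)(x)$, so that $\hat\jmath$ minimizes the sample mean $\bar Z_j$. Assumption 2 gives $\mathbb EZ_j=r_j$ and $\mathbb E|Z_j|^k\le k!\,r_j(C\ell^2)^{k-1}$ for $k\ge2$. For $t=1/(2C\ell^3)$, expanding the exponential gives

$$\log\mathbb Ee^{-tZ_j}\le-tr_j+2C\ell^2t^2r_j=-t(1-1/\ell)r_j.$$

By Jensen's inequality, $\mathbb E\max_j\{(1-1/\ell)r_j-\bar Z_j\}\le(\log M)/(Nt)$. Combine this with $\mathbb E\bar Z_{\hat\jmath}\le\min_jr_j$. ∎

## D Transfer Learning Results

### D.1 The Linear Problem

Let $X=(X_0,X_1)$ be positive compact operators on a Hilbert space. For $u=(u_0,u_1)$, define

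$$Ju=X_0^{1/2}u_0+X_1^{1/2}u_1,\qquad Gu=\big(X_0^{1/2}u_0/\sqrt{v_S},\ Ju/\sqrt{v_T}\big),$$

$$\mathfrak L(X)=\inf_W\Big\{\|W\|_{HS}^2+\sup_{\|u_0\|,\|u_1\|\le1}\|(J-WG)u\|^2\Big\}.$$

This is the minimax linear risk for estimating $Ju$ when $Gu$ is observed in white noise. Unless stated otherwise, $X=(R^2T_{m_0},h^2T_m)$. Enlarging $L_2(\mu)$ to $\mathcal G$ does not change $\mathfrak L$, since compressing $W$ to $L_2(\mu)$ increases neither term.

Writing $W=(\sqrt{v_S}A,\sqrt{v_T}B)$, the maximal bias is

$$\sup_{\|w\|\le1}\Big\{\|X_0^{1/2}(I-A-B)^*w\|+\|X_1^{1/2}(I-B)^*w\|\Big\}.\tag{8}$$

The operator $W_0=(0,\sqrt{v_T}I)$ satisfies $W_0G=J$. For an orthogonal projection $\Pi$ of finite rank, put $W^\Pi=(I-\Pi)W+\Pi W_0$. Then

$$J-W^\Pi G=(I-\Pi)(J-WG),\qquad\|W^\Pi\|_{HS}^2=\|(I-\Pi)W\|_{HS}^2+v_T\operatorname{rank}\Pi.\tag{9}$$

The choice $\Pi=\mathbf 1\{WW^*>v_T\}$ increases neither term of the risk. We may therefore always assume $\|W\|^2\le2v_T$.

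**Lemma 5.** *In the bounded regime, suppose $X_i'\preceq X_i+tI+F_i$ for $i=0,1$, where the $F_i\succeq0$ have total rank at most $k$. Then*

$$\mathfrak L(X')^{1/2}\le\mathfrak L(X)^{1/2}+C\sqrt t+\sqrt{kv_T}.$$

*Proof.* Take $W$ with $\|W\|^2\le2v_T$. Since $v_T\le Cv_S$, we have $\|A\|,\|B\|\le C$. Let $\Pi$ project onto the sum of the ranges of $(I-A-B)F_0$ and $(I-B)F_1$. The maximal bias of $W^\Pi$ under $X'$ is (8) for $X'$, with $w$ restricted to $\ker\Pi$. For such $w$ the $F_i$ contribute nothing. So this bias exceeds that of $W$ under $X$ by at most $C\sqrt t$. Now use (9). ∎

**Lemma 6.** *In the bounded regime, $\mathfrak L(X)=(1+o(1))\Phi$.*

*Proof. Step 1: reduction to diagonal operators.* Here $v_*\asymp v_T$. Since $\Phi\ge\max(P_S,P_T)$, formula (2) gives

$$n\Phi\ge cn^{\frac d{2m_0+d}},\qquad v_T(R^2/\Phi)^{\frac d{2m_0}}+v_T(h^2/\Phi)^{\frac d{2m}}\le C\Phi .$$

Let $X^D=(R^2D_{m_0},h^2D_m)$. Apply Lemma 3 with $(s,t)=(m_0,\Phi/R^2)$ and $(m,\Phi/h^2)$. Lemma 5, used in both directions, then gives

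$$|\mathfrak L(X)^{1/2}-\mathfrak L(X^D)^{1/2}|\le(C\zeta^c+o(1))\sqrt\Phi .$$

*Step 2: the diagonal problem.* Let $d_{0k},d_{1k}$ be the eigenvalues of $D_{m_0},D_m$ in their common basis. Replacing $A$ and $B$ by their diagonals $(a_k)$ and $(b_k)$ does not increase the variance. It does not increase the maximal bias either, as one sees by multiplying the pairs $(u_{0k},u_{1k})$ by independent random signs and averaging.

Put $\xi_k=d_{0k}(1-a_k-b_k)^2$ and $\xi_k'=d_{1k}(1-b_k)^2$. Let $\mathcal K\subset\mathbb R^2$ be the closed convex hull of the points $(\xi_k,\xi_k')$. By (8) and Sion's theorem, the maximal squared bias is

$$
\begin{aligned}
\max_{\mathcal K}(R\sqrt\xi+h\sqrt{\xi'})^2&=\max_{\mathcal K}\inf_{0<t<1}\Big(\frac{R^2\xi}t+\frac{h^2\xi'}{1-t}\Big)=\inf_{0<t<1}\sup_k\Big(\frac{R^2\xi_k}t+\frac{h^2\xi_k'}{1-t}\Big)\\
&=\inf\{\alpha R^2+\beta h^2:\ \xi_k/\alpha+\xi_k'/\beta\le1\text{ for all }k\}.
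\end{aligned}
$$

The last equality uses $t=\alpha R^2/(\alpha R^2+\beta h^2)$. Minimizing over each $(a_k,b_k)$ gives

$$\mathfrak L(X^D)=\inf_{\alpha,\beta}\Big\{\alpha R^2+\beta h^2+\sum_kV(d_{0k}/\alpha,d_{1k}/\beta)\Big\}.$$

On each cube, the summand is a nonincreasing function of $\langle\omega\rangle$ with values in $[0,v_T]$. Integrating (5) over its level sets gives

$$|\mathfrak L(X^D)-\Phi_q|\le\zeta\Phi_q+C_\zeta v_T,$$

where $\Phi_q$ is (4) with $q$ in place of $\rho$.

*Step 3: from $q$ to $\rho$.* Fix $\alpha,\beta$ and let $g(t)=\int V(t|\omega|^{-2m_0}/\alpha,\,t|\omega|^{-2m}/\beta)\,d\omega$. Put $\chi=d/(2\max(m_0,m))$. Rescaling $\omega$, and using the monotonicity of $V$ and $m_0,m>d/2$, gives

$$z^\chi g(t)\le g(zt)\le zg(t)\qquad(z\ge1).$$

Thus $g$ is nondecreasing and subadditive, and $g(1)\min(t,1)\le g(t)\le g(1)(t+t^\chi)$. By Hölder's inequality and Assumption 3,

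$$\int|g(q)-g(\rho)|\,dx\le\int g(|q-\rho|)\,dx\le C\zeta^\chi g(1)\le C\zeta^\chi\int g(\rho)\,dx.$$

This is uniform in $\alpha,\beta$, so $|\Phi_q-\Phi|\le C\zeta^\chi\Phi$. Let $n\to\infty$ and then $\zeta\to0$. ∎

### D.2 Proof of Lower Bound

Call a finite-rank operator $\Gamma\succeq0$ on $L_2(\mu)^2$ *feasible* if both diagonal blocks have trace at most $1$. The Bayes risk of the prior $u\sim N(0,\Gamma)$ in the white noise problem is

$$
\begin{aligned}
r(\Gamma)&=\inf_W\big\{\|W\|_{HS}^2+\operatorname{tr}[(J-WG)\Gamma(J-WG)^*]\big\}\\
&=\operatorname{tr}\big[J\Gamma^{1/2}(I+\Gamma^{1/2}G^*G\Gamma^{1/2})^{-1}\Gamma^{1/2}J^*\big].
\end{aligned}\tag{10}
$$

**Lemma 7.** *For feasible $\Gamma$ and $0<\eta<1/12$,*

$$\mathfrak R\ge(1-\sqrt{12\eta})(1-\eta)\big(r(\Gamma)-2v_T/\eta^3\big).$$

*Proof.* Let $\Gamma'=\Gamma\mathbf 1\{\Gamma\le\eta^3\}$. Since $\operatorname{tr}\Gamma\le2$, the rank of $\Gamma-\Gamma'$ is at most $2/\eta^3$. Apply (9) with $\Pi$ the projection onto the range of $(J-WG)(\Gamma-\Gamma')$. This gives $r(\Gamma)\le r(\Gamma')+2v_T/\eta^3$. For $\Gamma''=(1-\eta)\Gamma'$, the first line of (10) gives $r(\Gamma'')\ge(1-\eta)r(\Gamma')$.

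Draw $u\sim N(0,\Gamma'')$. Each $\|u_i\|^2$ has mean at most $1-\eta$ and variance at most $2\eta^3$. So the event $\mathcal A=\{\|u_0\|,\|u_1\|\le1\}$ satisfies $\mathbb P(\mathcal A^c)\le4\eta$.

Take polar decompositions $I_s=T_s^{1/2}U_s$. Set $f_S=RU_{m_0}^*u_0$ and $f_\delta=hU_m^*u_1$, and use $N(0,\sigma_p^2)$ noise. Then $f_T=Ju$ in $L_2(\mu)$, and on $\mathcal A$ the model lies in $\Theta(h)$.

The posterior law of $f_T$ is Gaussian. The trace $\hat r$ of its covariance depends only on the design. It is given by the second line of (10) for $\Gamma''$, with $G^*G$ replaced by the empirical information operator, whose expectation is $G^*G$. Matrix inversion is convex, so $\mathbb E\hat r\ge r(\Gamma'')$.

Every Gaussian vector $Z$, centered or not, satisfies $\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2$. For any estimator $\hat f$, Cauchy–Schwarz therefore gives

$$\mathbb E\big[\|\hat f-f_T\|_\mu^2\mathbf 1_{\mathcal A}\mid\text{data}\big]\ge\hat r\,\Big(1-\sqrt{3\,\mathbb P(\mathcal A^c\mid\text{data})}\Big).$$

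Average first over the responses, using Jensen's inequality and the independence of $u$ from the design. Then average over the design. This gives $\mathfrak R\ge(1-\sqrt{12\eta})\,r(\Gamma'')$. ∎

Since $v_T=o(\Phi)$, it remains to find a feasible $\Gamma$ with $r(\Gamma)\ge(1-o(1))\Phi$.

**Bounded regime.** Put $X_i^\circ=X_i\mathbf 1\{X_i>n^{-2}\}$. Lemmas 5 and 6 give $\mathfrak L(X^\circ)\ge(1-o(1))\Phi$. The feasible $\Gamma$ supported on $\operatorname{ran}X_0^\circ\times\operatorname{ran}X_1^\circ$ form a compact convex set. It contains $uu^*$ for every $u$ in this space with $\|u_0\|,\|u_1\|\le1$. Sion's theorem applied to the first line of (10) yields $\max_\Gamma r(\Gamma)\ge\mathfrak L(X^\circ)$.

**Transfer regime.** Let $f_S$ and $f_\delta$ be independent centered Gaussians with covariances

$$v_*\big((T_{m_0}/\alpha)^{1/2}-I\big)_+\qquad\text{and}\qquad v_T\big((T_m/\beta)^{1/2}-I\big)_+.$$

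By continuity, we can choose $\alpha$ and $\beta$ so that the corresponding blocks of $\Gamma$ have trace $1$. With $A=\phi(T_{m_0}/\alpha)$ and $B=\phi(T_m/\beta)$, these two conditions read

$$v_*\operatorname{tr}A=\alpha R^2+v_*\operatorname{tr}A^2,\qquad v_T\operatorname{tr}B=\beta h^2+v_T\operatorname{tr}B^2 .$$

By (7), $\operatorname{tr}\phi(T_s/\lambda)^2\ge(1-\zeta)c_s\lambda^{-d/(2s)}-C_\zeta$ for all $\lambda>0$. Hence

$$v_*\operatorname{tr}A\ge(1-\zeta)P_S-C_\zeta v_T,\qquad v_T\operatorname{tr}B\ge(1-\zeta)P_T-C_\zeta v_T.$$

In the white noise problem, write $Y_T$ for the observation of $f_T$. Given the data and $f_S$, the function $f_T$ has mean $BY_T+(I-B)f_S$ and covariance $v_TB$. The posterior covariance of $f_S$ is at least its covariance given also $f_\delta$, which is $v_*A$. The law of total variance and $0\preceq A\preceq I$ give

$$r(\Gamma)\ge v_T\operatorname{tr}B+v_*\operatorname{tr}[(I-B)A(I-B)]\ge(v_T-2v_*)\operatorname{tr}B+v_*\operatorname{tr}A .$$

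Since $v_*/v_T\to0$ and $\zeta$ is arbitrary, this is at least $(1-o(1))(P_S+P_T)=(1-o(1))\Phi$. ∎

### D.3 Proof of Upper Bound

We prove the following claim.

> If $n\Phi\to\infty$, some nonrandom grid point gives a clipped candidate with maximal risk at most $(1+o(1))\Phi$. In the transfer regime it is a two-phase candidate.

The claim gives $\mathfrak R\le(1+o(1))\Phi$. The logarithm of the number of candidates is $O(\log\log n)$, and $\|f_T\|_\infty\le\ell$ eventually. Lemma 4, applied given the training data, then gives the bound for Algorithm 1. If instead $n\Phi$ stays bounded, enlarge $h$ to $(\log\log n/n)^{1/2}$. The new $\Phi$ satisfies $n\Phi\to\infty$ and $n\Phi=o(\log\log n)$, so the bound follows in this case too.

Clipping does not increase the loss, and it bounds the loss by $4\ell^2$. It therefore suffices to work on design events of probability $1-O(n^{-2})$. We use Lemma 1 with $\eta=1/\log n$. Let $s_0$ and $s$ be the largest points of $\mathcal M$ not exceeding $m_0$ and $m$. Then $\|f_S\|_{H^{s_0}}\le R$ and $\|f_\delta\|_{H^s}\le h$. Write $\hat\mu_S,\hat\mu_T$ for the empirical measures of the training designs.

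#### D.3.1 Bounded regime

Let $R',h',\sigma_p'$ be the smallest points of $\Lambda$ that are at least $R$, $\max(h,1/n)$ and $\sigma_p$. The true pair $\theta^*=(f_S,f_\delta)$ lies in $\Theta'$. Put $v_S'=\sigma_S'^2/n_S$ and $v_T'=\sigma_T'^2/n_1$, so that $v_p'\sim v_p$. For $\theta=(f,g)$, define

$$J\theta=f+g,\qquad G\theta=\Big(\frac f{\sqrt{v_S'}},\frac{f+g}{\sqrt{v_T'}}\Big),\qquad\|\theta\|^2=\Phi\Big(\frac{\|f\|_{H^{s_0}}^2}{R'^2}+\frac{\|g\|_{H^s}^2}{h'^2}\Big),$$

where $J$ and $G$ take values in $L_2(\mu)$ and $L_2(\mu)^2$. On $\Theta'$ we have $\|\theta\|^2\le2\Phi$.

The value $\mathfrak L$ is nondecreasing in $v_S,v_T$ and homogeneous of degree one in $(X,v_S,v_T)$. Lemmas 2, 5 and 6, applied to $(R'^2T_{s_0},h'^2T_s)$, therefore supply $W$ with $\|W\|^2\le2v_T'$ and

$$\|W\|_{HS}^2+\sup_{\Theta'}\|(J-WG)\theta\|_\mu^2\le(1+o(1))\Phi .$$

Apply Lemma 1 to $F_\theta=f+g$ on the target design and to $F_\theta=(v_T'/v_S')^{1/2}f$ on the source design. In both cases $N=O(n)$ and $N/b\ge cn\Phi\ge n^c$. With probability $1-O(n^{-2})$, for all $\theta$,

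$$(1-\eta)\|G\theta\|^2\le|\hat G\theta|^2+2\eta\|\theta\|^2/v_T',\qquad\big|\|\hat J\theta\|_{\hat\mu_T}^2-\|J\theta\|_\mu^2\big|\le\eta\big(\|J\theta\|_\mu^2+\|\theta\|^2\big).\tag{11}$$

Give $\mathbb R^{n_1}$ the norm $\|\cdot\|_{\hat\mu_T}$. Douglas factorization yields $G=M_1\hat G+E_1$ and $\hat J=M_2J+E_2$, with $\|M_i\|\le1+o(1)$, $\|E_1\|=o(v_T^{-1/2})$ and $\|E_2\|=o(1)$. The matrix $W'=M_2WM_1$ satisfies $\|W'\|_{HS}\le(1+o(1))\|W\|_{HS}$ and

$$\hat J-W'\hat G=M_2(J-WG)+E_2+M_2WE_1 .$$

The last two operators have norm $o(1)$, so they add $o(\sqrt\Phi)$ to the bias on $\Theta'$. The minimum in Step 2, divided by $n_1$, is thus at most $(1+o(1))\Phi$.

Given the design, the noise in $\tilde y$ has independent centered coordinates of variance at most $1$. Hence

$$\mathbb E\|\hat W\tilde y-\hat J\theta^*\|_{\hat\mu_T}^2\le(1+o(1))\Phi.$$

Projection onto the closed convex set $\hat J\Theta'$ does not increase the distance to $\hat J\theta^*$. Since $\|\hat\theta-\theta^*\|^2\le8\Phi$, the second inequality in (11) gives $\mathbb E\|J\hat\theta-f_T\|_\mu^2\le(1+o(1))\Phi$.

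#### D.3.2 Transfer regime

Replace $h$ by $\max(h,\sqrt\Phi)$. This raises $P_T$ by at most $C(n\Phi)^{d/(2m+d)}/n=o(\Phi)$, so we may assume $nh^2\to\infty$. The minimizers in (2) for $P_S$ and $P_T$ satisfy

$$\alpha_*\asymp n_S^{-\frac{2m_0}{2m_0+d}},\qquad\beta_*\asymp(nh^2)^{-\frac{2m}{2m+d}}.$$

Choose grid points

$$\alpha\sim\max(\alpha_*,1/n),\qquad\beta\sim\beta_*,\qquad\gamma\sim\beta\max(n/n_S,\,1/\log n).$$

All three tend to zero and are eventually at least $1/(2n)$. Moreover, $\gamma/\beta\to0$, $n\beta\ge n^c$ and $n_S\min(\alpha,\gamma)\ge n_S^c$.

Apply Lemma 1 twice:

- on the source design, with $F_\theta=f+g$ and $\|\theta\|^2=\alpha\|f\|_{H^{s_0}}^2+\gamma\|g\|_{H^s}^2$;
- on the target design, with $F_\theta=g$ and $\|\theta\|^2=\beta\|g\|_{H^s}^2$.

Both events have probability $1-O(n^{-2})$. Unconditional expectations below are restricted to their intersection.

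On the target event, Lemma 2 and the min–max principle give $\hat\tau_j\le(1+o(1))\tau_j(T_m)+o(\beta)$, uniformly in $j$. The argument for (7) then gives $\sum_j\phi(\hat\tau_j/\beta)^2\le(1+o(1))c_m\beta^{-d/(2m)}$. On the source event, the same reasoning gives the analogous bound for $(s_0,\alpha)$. It also shows that $\mathsf P=\mathsf P_{s,\gamma}$ has rank at most $C\gamma^{-d/(2m)}$.

Write $\mathsf S=\mathsf S_{s,\beta}$ for the target smoother. Put $\tilde e=f_S-\tilde f$ and $w=\mathsf S(f_\delta+\varepsilon_T)-f_\delta$. Proposition 1 and the rank bound yield

$$\mathbb E\|\tilde e\|_{\hat\mu_S}^2,\ \alpha\mathbb E\|\tilde e\|_{H^{s_0}}^2\le P_S+o(\Phi),\qquad\mathbb E\|w\|_{\hat\mu_T}^2,\ \beta\mathbb E\|w\|_{H^s}^2\le P_T+o(\Phi),\tag{12}$$

$$\mathbb E\|\mathsf P\varepsilon_S\|_{\hat\mu_S}^2\le Cv_S\gamma^{-\frac d{2m}}\le C(n/n_S)^{1-\frac d{2m}}P_T=o(\Phi).\tag{13}$$

*Phase 1.* Let $z=\mathsf P(\tilde e+\varepsilon_S)$ and $e=f_S-\hat f_S=\tilde e-z$. On the source design, $\mathsf P$ is an orthogonal projection and $e=(I-\mathsf P)\tilde e-\mathsf P\varepsilon_S$. Thus

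$$\|e\|_{\hat\mu_S}^2\le\|\tilde e\|_{\hat\mu_S}^2+\|\mathsf P\varepsilon_S\|_{\hat\mu_S}^2.$$

Also $\gamma\|z\|_{H^s}^2\le\|z\|_{\hat\mu_S}^2$. So $\theta_e=(\tilde e,-z)$ satisfies $F_{\theta_e}=e$ and $\mathbb E\|\theta_e\|^2=O(\Phi)$. Lemma 1 gives

$$\mathbb E\|\theta_e\|_+^2=O(\Phi),\qquad\mathbb E\|e\|_\mu^2\le P_S+o(\Phi).\tag{14}$$

We next show that $e$ is nearly orthogonal to everything Phase 2 can fit. Put

$$|g|_\beta^2=\|g\|_\mu^2+\beta\|g\|_{H^s}^2,\qquad|e|_*=\sup_{|g|_\beta\le1}\langle e,g\rangle_\mu .$$

If $|g|_\beta\le1$, then $\|(0,g)\|_+\le1$ and $\|g\|_{\hat\mu_S}^2\le2$. Moreover, $\|g-\mathsf Pg\|_{\hat\mu_S}^2\le\gamma\|g\|_{H^s}^2\le\gamma/\beta$. Lemma 1 therefore gives

$$|e|_*\le\sqrt{\gamma/\beta}\,\|\tilde e\|_{\hat\mu_S}+\sqrt2\,\|\mathsf P\varepsilon_S\|_{\hat\mu_S}+\eta\|\theta_e\|_+ .$$

By (12)–(14),

$$\mathbb E|e|_*^2=o(\Phi).\tag{15}$$

*Phase 2.* The residual labels are $f_\delta+e+\varepsilon_T$, so the error of the candidate is $w-e+\mathsf Se$. By (12) and Lemma 1, $\mathbb E\|w\|_\mu^2\le P_T+o(\Phi)$ and $\mathbb E|w|_\beta^2=O(\Phi)$. Then (15) gives

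$$\mathbb E|\langle w,e\rangle_\mu|\le\mathbb E\big[|w|_\beta|e|_*\big]=o(\Phi).$$

It remains to bound $\mathsf Se$. Let $\Delta=\sup_{|g|_\beta\le1}|\langle e,g\rangle_{\hat\mu_T}-\langle e,g\rangle_\mu|$. The reproducing property gives

$$\Delta\le\beta^{-1/2}\Big\|\int e(x)K_s(\cdot-x)\,d(\hat\mu_T-\mu)(x)\Big\|_{H^s}.$$

The target design is independent of $e$, so $\mathbb E[\Delta^2\mid\text{source data}]\le K_s(0)\|e\|_\mu^2/(n_1\beta)$. Hence $\mathbb E\Delta^2=o(\Phi)$.

Since $\phi(t)^2(1+1/t)\le2\phi(t)$, expansion in the empirical eigenbasis gives

$$(1-\eta)|\mathsf Se|_\beta^2\le\|\mathsf Se\|_{\hat\mu_T}^2+\beta\|\mathsf Se\|_{H^s}^2\le2\langle e,\mathsf Se\rangle_{\hat\mu_T}\le2(|e|_*+\Delta)\,|\mathsf Se|_\beta .$$

Therefore $\mathbb E\|\mathsf Se\|_\mu^2=o(\Phi)$. Altogether,

$$\mathbb E\|w-e+\mathsf Se\|_\mu^2\le P_S+P_T+o(\Phi)=(1+o(1))\Phi,$$

uniformly over $\Theta(h)$. This proves the claim and completes the proof of Theorem 1. ∎

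### D.4 Propositions

**Proof of Proposition 2.** The constraint in (3) implies $|a+b|\ge\phi(t_0)$ and $|b|\ge\phi(t_1)$. For $0<\zeta\le1$, put $v_\zeta=(1/v_S+1/(\zeta v_T))^{-1}$. Cauchy–Schwarz gives $v_Sa^2+\zeta v_Tb^2\ge v_\zeta(a+b)^2$. By (1) and (2),

$$\Phi\ge P_{m_0}(R,v_\zeta)+P_m(h,(1-\zeta)v_T).$$

The choices $\zeta=1$ and $\zeta\to0$ give $\Phi\ge\max(P_S,P_T)$. In the transfer regime, $\zeta=\sqrt{v_S/v_T}$ gives $\Phi\ge(1-o(1))(P_S+P_T)$.

For the upper bound, choose the weights as follows.

- If $t_1\le\zeta$, take $(a,b)=\phi(t_0)\,(v_*/v_S,\ v_*/v_T)$. The cost is $v_*\phi(t_0)^2$.
- If $t_1>\zeta$, take $b=\max(\phi(t_1),v_*/v_T)$ and $a=1-b$. The cost is at most $v_*+v_T\phi(t_1)^2$.

In both cases the left side of the constraint is at most $1+\zeta$. Hence

$$V\Big(\frac{t_0}{1+\zeta},\frac{t_1}{1+\zeta}\Big)\le v_*\phi(t_0)^2+v_T\phi(t_1)^2+v_*\mathbf 1\{t_1>\zeta\}.$$

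Evaluate (4) at $1+\zeta$ times the minimizers in (2). By (1),

$$\Phi\le(1+\zeta)(P_S+P_T)+C\zeta^{-\frac d{2m}}(v_*/v_T)P_T .$$

Taking $\zeta=1$ gives $\Phi\le C(P_S+P_T)$. Under either condition in the proposition, the last term is $o(P_S+P_T)$ for each fixed $\zeta$. Letting $\zeta\to0$ finishes the proof. ∎

**Proof of Proposition 3.** This is a two-point superefficiency argument, in the manner of Brown and Low (1996). Suppose such an estimator $\hat f$ exists. Take Gaussian noise and $f_S=0$.

Since $n_S\ge n^2$ and $m_0>d/2$, we have $P_S=o(1/n)$. For $h=1/n$, also $P_T=o(1/n)$. Hence $\sqrt n\|\hat f\|_\mu\to0$ in probability when $f_\delta=0$.

Now take $f_\delta=tg/\sqrt n$, where $t>0$ is fixed and $g\in H^m$ equals $1$ on $\mathcal X$. The likelihood ratio against $f_\delta=0$ has second moment $e^{t^2/\sigma_T^2}$. So $\sqrt n\|\hat f\|_\mu\to0$ in probability here too, and

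$$\liminf n\,\mathbb E\|\hat f-f_T\|_\mu^2\ge t^2 .$$

For $h=t\|g\|_{H^m}/\sqrt n$, however, Proposition 2 gives $n\Phi\le C't^{2d/(2m+d)}+o(1)$. This contradicts the assumed bound once $t$ is large. ∎
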